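# Quasistationary Distributions and Ergodic Control for Random Walks with Incommensurable Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasistationary distribution (QSD) of a nondegenerate diffusion in a smooth bounded domain is given by the cost potential of an ergodic control problem. We test how far this extends to jump processes whose state space has accumulation points. The process is a symmetric random walk with finitely many rationally independent step sizes, killed outside an interval at least twice as long as its largest step. With two or three step sizes, and for all but countably many lengths, the Hamilton-Jacobi-Bellman equation has no bounded solution. With two, for almost all step sizes and lengths, it has no measurable solution and every QSD is singular continuous. With four or more, for almost all step sizes and all sufficiently long intervals, it has a bounded solution, which gives the density of the unique QSD. In this last statement "almost all" cannot be replaced by "all".

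## 1 Introduction

Let $X$ be a Markov process and $G$ a subset of its state space. A quasistationary distribution (QSD) is an initial law that is preserved when $X$ is conditioned not to have left $G$. For nondegenerate diffusions in smooth bounded domains, Budhiraja, Dupuis, Nyquist and Wu [3] describe the QSD by ergodic control. The least average cost of keeping the process in $G$ is the exit rate, the Hamilton-Jacobi-Bellman (HJB) equation is well posed, and the QSD has density proportional to $e^{-\Phi}$, where $\Phi$ is the cost potential for the adjoint generator. They remark that jump processes can be treated in a similar way, and they single out countable state spaces without accumulation points as a simple case. There a bounded domain contains only finitely many states.

Our aim is to find what survives when accumulation points are present. We take the simplest such process: a symmetric random walk with rationally independent step sizes $1,\alpha_1,\dots,\alpha_d$, where $0<\alpha_i<1$, on $G=[0,L)$ with $L\ge2$. The answer depends on $d$.

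- If $d\le2$, then for all but countably many $L$ the HJB equation has no bounded solution.
- If $d=1$, then for almost every $(\alpha,L)$ it has no measurable solution, and every QSD is singular continuous. So no QSD has a density with respect to Lebesgue measure, or with respect to counting measure on a countable state space.
- If $d\ge3$, $\alpha$ satisfies a Diophantine condition of full measure, and $L$ is large, then there is a bounded cost potential. It gives the optimal control and the density of the unique QSD.
- For every $d$, Baire generic $\alpha$ and almost every $L$, every QSD is singular. Some arithmetic condition is therefore needed.

The threshold is that of Pólya's theorem. The states that the walk can reach form a slab of irrational slope in $\mathbb Z^{d+1}$, which at large scales looks like $\mathbb Z^d$. A small change of the starting point adds or deletes a sparse set of sites. In a recurrent graph a single deleted site is felt at all distances. In a transient graph its influence decays, and our main task is to sum these influences over all scales.

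The results of Bertoin [2] and of Kolb and Savov [13] on Lévy processes in an interval use smoothing properties such as absolutely continuous transition probabilities, and the general criteria of [5] use a minorization condition. Neither is available here. Ground states of operators with smooth quasiperiodic coefficients were constructed perturbatively by Kozlov [14], and invariant measures of quasiperiodic walks without killing are studied in [6, 18]. In our problem the coefficients are discontinuous, which is why the dimension matters. Self-similar wave functions on particular quasicrystals are well known in physics [11, 12, 15], and they suggest the behavior for $d=1$. We do not know of an earlier proof of the singularity results or of the threshold.

Several ideas in the proofs are borrowed. The use of limit operators and recurrence for $d\le2$ is standard in criticality theory; see [16]. Periodic approximation as a way to exclude decaying solutions is due to Gordon [10]. Comparing a solution with its translates is used by Evans and Gomes [9] for cell problems, and by Armstrong, Gloria and Kuusi [1] to bound almost periodic correctors. The heat kernel bounds use the methods of Nash and Davies, as in [4].

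Section 2 describes the control problem and states the results. Theorem 2.2 contains the counterexamples and is proved in Section 3. Theorem 2.4 is the positive result and is proved in Section 4.

### 1.1 Notation

We write $\mathbb T=\mathbb R/\mathbb Z$, and $|t|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$. Functions and measures on $G$ are extended by zero unless we say otherwise. The inner product and norm of $L^2(G)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. We put $\Delta_\delta f\doteq f(\cdot+\delta)-f$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## 2 Assumptions and Main Results

Fix $d\ge1$ and $\alpha\in(0,1)^d$ such that $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$. Let $S\doteq\{\pm1,\pm\alpha_1,\dots,\pm\alpha_d\}$, fix rates $r_s=r_{-s}>0$, and put $\bar r\doteq\sum_s r_s$. The process $X$ has generator
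$$\mathcal Lf(x)\doteq\sum_{s\in S}r_s\,(f(x+s)-f(x)).$$
Throughout, $G=[0,L)$ with $L\ge2$, and $\tau$ is the exit time from $G$. The interval is half-open so that survival probabilities are right continuous in the starting point.

Let $\mathcal X$ be the group generated by $S$. For $z=n_0+\sum_i n_i\alpha_i\in\mathcal X$ put $\|z\|\doteq\max_{0\le i\le d}|n_i|$. Until time $\tau$, the walk started at $x$ lives on $G_x\doteq G\cap(x+\mathcal X)$, a countable dense subset of $G$.

**Definition 2.1.** A probability measure $\nu$ on $G$ is a QSD if $P_\nu(X(t)\in\cdot\mid\tau>t)=\nu$ for all $t\ge0$. The exit rate is
$$\lambda\doteq-\lim_{t\to\infty}\frac1t\log\sup_{x\in G}P_x(\tau>t).$$

### 2.1 The Ergodic Control Problem

A control is a family of nonnegative predictable processes $u_s(t)$, $s\in S$. The controlled process $Y$ jumps by $s$ with intensity $r_su_s(t)$. The control is *admissible* if, almost surely, $Y$ does not explode and never leaves $G$. With $\ell(u)\doteq u\log u-u+1$, the optimal cost is
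$$J(y)\doteq\inf_{u\text{ admissible}}\ \limsup_{T\to\infty}\frac1T E_y\int_0^T\sum_s r_s\,\ell(u_s(t))\,dt .$$
This relative entropy cost is the counterpart of the quadratic cost in [3]. With the convention $0\cdot\infty=0$, the HJB equation is
$$\sum_s r_s\min_{u\ge0}\big[u\,(\Psi(x+s)-\Psi(x))+\ell(u)\big]=\gamma\quad(x\in G),\qquad \Psi=\infty\text{ off }G,\tag{2.1}$$
where $\Psi$ is finite on $G$. In terms of $\psi=e^{-\Psi}$ it reads
$$\sum_s r_s\,\psi(x+s)=(\bar r-\gamma)\,\psi(x),\quad \psi(x)>0\quad(x\in G),\qquad\psi=0\text{ off }G.\tag{2.2}$$
Both equations also make sense on a single set $G_x$. Since $\mathcal L$ is symmetric, the control problem for the adjoint is the same problem.

**Theorem 2.2.** A QSD exists, and every QSD has full support. In addition:

1. Let $d\le2$ and $L\notin\mathcal X$. For no $x$ and $\gamma$ does (2.1) have a bounded solution on $G_x$. Consequently, no QSD has a density bounded away from $0$ and $\infty$, and $e^{\lambda t}P_y(\tau>t)$ is not bounded away from $0$ and $\infty$ on $\{t\ge0,\ y\in G_x\}$.

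2. Let $d=1$, and suppose that along the denominators $q$ of the convergents of $\alpha$,
$$\limsup_{q\to\infty}\big(|qL|_{\mathbb T}-q|q\alpha|_{\mathbb T}\big)>0 .$$
Then for no $\gamma$ does a measurable function solve (2.1) almost everywhere, and every QSD is singular with respect to Lebesgue measure.

3. Let $d=1$, and suppose $|qL|_{\mathbb T}\ge20\,q|q\alpha|_{\mathbb T}$ for infinitely many $q\in\mathbb N$. Then no QSD has an atom.

4. Let $d\ge1$. Suppose that for infinitely many $q\in\mathbb N$ we have $|qL|_{\mathbb T}\ge1/4$ and $\max_i|q\alpha_i-a_i|\le e^{-q^2}$, with integers $a_i$ such that $\gcd(q,a_1,\dots,a_d)=1$. Then every QSD is singular.

The positive result needs the following condition.

**Assumption 2.3.** We have $d\ge3$, and there is $\kappa>0$ such that for all $n\in\mathbb Z^d\setminus\{0\}$ and all integers $k\ge1$,
$$|n\cdot\alpha|_{\mathbb T}\ge\kappa\,|n|^{-11d/10},\qquad \max_i|k\alpha_i|_{\mathbb T}\ge\kappa\,k^{-2/5}.$$

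Put $\rho(x)\doteq1+\min(x,L-x)$ for $x\in G$.

**Theorem 2.4.** Under Assumption 2.3 there are $L_0$ and $C$, depending only on $\alpha$ and the rates, such that for all $L\ge L_0$:

1. There is a unique QSD. It has a Borel density $\varphi$ with $C^{-1}\rho\le L^2\varphi\le C\rho$, and $(-\log\varphi,\lambda)$ solves (2.1) at every point of $G$.

2. If $(\Psi,\gamma)$ is a bounded solution of (2.1) on some $G_x$, then $\gamma=\lambda$ and $\Psi+\log\varphi$ is constant on $G_x$.

3. The function $e^{\lambda t}P_x(\tau>t)$ is bounded away from $0$ and $\infty$ on $\{t\ge0,\ x\in G\}$. As $t\to\infty$ it converges in $L^2(G)$ to $\psi\doteq\varphi/\|\varphi\|_2^2$.

4. $J(y)=\lambda$ for all $y\in G$, and the feedback control $u_s(x)=\psi(x+s)/\psi(x)$ is optimal.

5. The process controlled by this feedback has the unique invariant probability measure $\varphi\psi\,dx$.

**Remark 2.5.**

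1. By a theorem of Weyl, if $q_k$ are distinct integers then $q_kL$ is equidistributed modulo one for almost every $L$. So for almost every $L$:
   - Theorem 2.2(2) applies to any given irrational $\alpha$, since $q|q\alpha|_{\mathbb T}<1/\sqrt5$ for infinitely many convergents.
   - Theorem 2.2(3) applies to any given $\alpha$ with unbounded partial quotients, hence to almost every $\alpha$.
   - Theorem 2.2(4) applies to any given $\alpha$ in a dense $G_\delta$ set.

2. For $d\ge3$, Assumption 2.3 holds for almost every $\alpha$ by the Borel-Cantelli lemma. It also holds whenever the $\alpha_i$ are algebraic, since Schmidt's theorem [17] then gives the two inequalities with exponents $d+\epsilon$ and $1/d+\epsilon$.

3. As an example, let $L\in\mathbb Z+\frac12$ be large. With step sizes $1$ and $1/\sqrt2$ every QSD is singular, because the denominators $q$ are odd and $q|q\alpha|_{\mathbb T}\to1/\sqrt8$. If we add the step size $1/\sqrt3$, there is still no bounded cost potential. If we also add $1/\sqrt5$, all conclusions of Theorem 2.4 hold.

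4. In [3] the adjoint is also taken in $L^2(\varsigma\,dx)$ for a positive weight $\varsigma$. The solutions of the resulting HJB equation are the functions $\Psi+\log\varsigma$, with $\Psi$ as in (2.1). So no continuous positive weight on $\mathbb R$ removes the obstructions in Theorem 2.2.

5. One cannot ask for continuous solutions. If $L>2$ and $\psi$ were continuous on $G$, the left side of (2.2) would jump at $x=1$.

6. We leave open whether the QSD is singular for typical $\alpha$ when $d=2$, whether it is unique when $d\le2$, and what happens for small $L$ when $d\ge3$.

## 3 Proof of Theorem 2.2

In this section constants may depend on $L$ and $\gamma$.

### 3.1 Preliminaries and a technical lemma

Join two points of $G_x$ if their difference is in $S$. For $t\in\mathbb T$, call $G\cap(t+\mathbb Z)$ the *column* over $t$. Then $G_x$ is the disjoint union of the columns over $x+n\cdot\alpha$, $n\in\mathbb Z^d$. Each column is connected by unit steps, and its lowest point $y$ satisfies $y+\alpha_i\in G$ for all $i$. Hence $G_x$ is connected.

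Let $\psi$ solve (2.2) on $G_x$, or be a translate of such a solution. The *$\psi$-chain* is the Markov chain on $\{\psi>0\}$ that moves from $y$ to $y+s$ with probability
$$\frac{r_s\,\psi(y+s)}{(\bar r-\gamma)\,\psi(y)}.$$
It is reversible, with conductances $r_s\psi(y)\psi(y+s)$. We use two immediate consequences of (2.2).

- The values of $\psi$ at neighboring states are comparable, and hence so are its values within a column. Every possible transition has probability at least some $p_*>0$ that depends only on $\gamma$ and the rates.
- Suppose $\tilde\psi$ satisfies the equality in (2.2) at $y$, with the same $\gamma$, and vanishes at each $y+s$ where $\psi$ does. Then $\tilde\psi/\psi$ is harmonic at $y$ for the $\psi$-chain.

A QSD has an exponentially distributed exit time, and the killed generator is bounded. Therefore a probability measure $\nu$ is a QSD if and only if, for some $\gamma$,
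$$\sum_s r_s\,\nu(A+s)=(\bar r-\gamma)\,\nu(A)\qquad\text{for all Borel }A\subset G.\tag{3.1}$$

**Lemma 3.1.** A QSD exists. Every QSD $\nu$ has the following properties.

(a) If $A\subset G$ and $\nu(A)=0$, then $\nu(A+\mathcal X)=0$. In particular $\nu$ has full support.

(b) If the absolutely continuous part of $\nu$ is nonzero, its density solves (2.2) almost everywhere.

(c) If $\nu(\{x\})>0$, then $y\mapsto\nu(\{y\})$ solves (2.2) on $G_x$.

*Proof.* Part (a) follows from (3.1) and connectedness. Translations preserve the Lebesgue decomposition, so the absolutely continuous and atomic parts of $\nu$ each satisfy (3.1), and hence (a). This gives (c). It also gives (b), because $A+\mathcal X$ has full Lebesgue measure whenever $A$ has positive measure.

For existence, let $\mathcal R$ be the Banach space of right continuous functions on $G$ with left limits on $(0,L]$. The operator $Qf\doteq1_G\sum_s r_sf(\cdot+s)$ is positive on $\mathcal R$, and $Q1\ge r_1$. By the Schauder-Tychonoff theorem there is a positive functional $\Lambda$ with $\Lambda(1)=1$ such that $\Lambda Q$ is a multiple of $\Lambda$.

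Put $a_x\doteq\lim_{\epsilon\downarrow0}\Lambda(1_{[x-\epsilon,x)})$. The function $\Lambda(1_{[0,x)})-\sum_{y\le x}a_y$ is nondecreasing and left continuous, and step functions are dense in $\mathcal R$. Hence $\Lambda$ has a unique representation
$$\Lambda(f)=\int_G f\,d\nu+\sum_{x\in(0,L]}a_xf(x-).$$
The operator $Q$ preserves the form of each term, so each term is an eigenfunctional or zero. By the symmetry of the walk, both $\nu$ and $\sum_x a_x\delta_{L-x}$ satisfy (3.1), and at least one of them is nonzero. ∎

### 3.2 Proof of part 1

Suppose $\psi\asymp1$ solves (2.2) on $G_x$. Take $x_k\in x+\mathcal X$ strictly decreasing to $0$. A subsequence of $\psi(x_k+\cdot)$ converges pointwise on $\mathcal X$ to a solution $\psi^+\asymp1$ on $G_0$.

Next take $x_k$ strictly increasing to $0$. The limit $\psi^-$ is comparable to $1$ and satisfies the equation on $\mathcal X\cap(0,L]$, and it vanishes elsewhere. Since $L\notin\mathcal X$, this set is $G_0\setminus\{0\}$.

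Thus $u=\psi^-/\psi^+$ is bounded, vanishes at $0$, and is positive and harmonic for the $\psi^+$-chain at all other states. The edges between the columns with $|n|_\infty=R$ and those with $|n|_\infty=R+1$ have total conductance $O(R^{d-1})$. As $d\le2$, the chain is recurrent by the Nash-Williams criterion. Stopping at $0$ gives $u\equiv0$, a contradiction.

The statement about densities follows from Lemma 3.1(b). Finally, suppose $e^{\lambda t}P_y(\tau>t)\asymp1$ on $G_x$. Then any pointwise limit point of $T^{-1}\int_0^Te^{\lambda t}P_y(\tau>t)\,dt$, as $T\to\infty$, is a solution of the kind just excluded. ∎

### 3.3 Proof of part 2

By Lemma 3.1(b) it suffices to exclude a measurable $\psi$ that solves (2.2) almost everywhere. For small $\delta>0$ we compare $\psi$ with $\psi^\delta\doteq\psi(\cdot+\delta)$, which lives on $[-\delta,L-\delta)$. We discard the null set of $t$ for which (2.2) fails somewhere on $G_t\cup G_{t+\delta}$.

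Say that $t\in\mathbb T$ is a *gain* if $t\in[-\delta,0)$ modulo one, and a *loss* if $t\in[L-\delta,L)$ modulo one. Fix $\epsilon>0$ with $e^{-2\epsilon}>1-p_*^{L+1}$. Call $t$ *good* if it is neither a gain nor a loss and $|\log(\psi/\psi^\delta)|\le\epsilon$ on the column over $t$. Translation is continuous in measure, so the measure of the set of points that are not good tends to $0$ with $\delta$.

*A forbidden pattern.* We claim that no stretch of consecutive terms of a sequence $(t+j\alpha)_j$ is free of losses and contains, in this order,
$$\text{good},\quad\text{gain},\quad\text{good},\quad\text{gain},\quad\text{good}.$$
Suppose one does. Start the $\psi^\delta$-chain in the middle good column, and stop it when it reaches an outer good column or a point of $[-\delta,0)$. Since there are no losses, $u=\psi/\psi^\delta$ is harmonic until then, and $u=0$ on $[-\delta,0)$.

To reach an outer column the chain must pass over a gain. From there it descends directly to $[-\delta,0)$ with probability at least $p_*^{L+1}$. Therefore $e^{-\epsilon}\le(1-p_*^{L+1})e^{\epsilon}$, contrary to the choice of $\epsilon$.

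*The pattern occurs.* By hypothesis there are $\eta\in(0,1/6)$ and convergents $p/q$ with $q$ arbitrarily large such that $|qL|_{\mathbb T}\ge q|\beta|+3\eta$, where $\beta=q\alpha-p$. Put
$$\delta=|\beta|+\eta/q,\qquad N=\lfloor\eta q\rfloor,\qquad Z=\{t:\ t\text{ and }t+\beta\text{ lie in }[-\delta,0)\}.$$
The interval $Z$ has length $\eta/q$. For $t\in Z$, the point $t+j\alpha$ is a gain when $j=0$ and when $j=q$.

For $-N\le j\le q+N$, the point $t+j\alpha$ is congruent modulo $1/q$ to $t+j\beta/q$, which is within $\eta|\beta|$ of $[-\delta,0)$. If it were a loss, we would have
$$|qL|_{\mathbb T}\le q\delta+\eta q|\beta|\le q|\beta|+2\eta .$$
So there are no losses in this range.

It remains to find a good point in each of the ranges $[-N,-1]$, $[1,N]$ and $[q+1,q+N]$. Within one range the intervals $Z+j\alpha$ are disjoint in $\mathbb T$, because $|j\alpha|_{\mathbb T}>1/(2q)$ for $0<j<q$. Hence the set of $t\in Z$ for which that range has no good point has measure $o(1)/N=o(|Z|)$. For large $q$ the pattern therefore occurs on a set of positive measure, a contradiction. ∎

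### 3.4 Proof of part 3

Suppose that a QSD has an atom. By Lemma 3.1(c) there is a summable solution $\varphi$ of (2.2) on some $G_x$, and we may take $x\in(0,L)$. Let $q$ be large and as in the hypothesis, and put $\beta=|q\alpha|_{\mathbb T}\in\mathcal X$. We show that
$$\varphi(x)\le C\big(\varphi(x+\beta)+\varphi(x-\beta)\big)\tag{3.2}$$
with $C$ independent of $q$. This contradicts summability as $q\to\infty$.

Give $x+n_0+n_1\alpha$ the *index* $\pm n_1$, with the sign chosen so that $x+\beta$ has index $q$. Let $W$ be the set of points of $x+\mathcal X$ with index in $[-q,q]$. Then $W\subset x+q^{-1}\mathbb Z+[-\beta,\beta]$. By hypothesis $1/q\ge40\beta$, and one endpoint of $G$ is at distance at least $10\beta$ from $x+q^{-1}\mathbb Z$. We assume that it is $L$. In the other case one translates to the left in what follows.

The sets $V_k\doteq\{y\in W:y+k\beta\in G\}$, $0\le k\le7$, are nondecreasing in $k$. We have $V_k\ne V_{k+1}$ only if $W$ meets $[-(k+1)\beta,-k\beta)$, and this confines $k$ to at most three consecutive values. So there are two consecutive values of $k\in\{0,\dots,6\}$ with $V_k=V_{k+1}$. Let $k$ be the one for which $\varphi(x+k\beta)$ is smaller, and put $\phi=\varphi(\cdot+k\beta)$ and $\phi_\pm=\phi(x\pm\beta)$. Then:

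- $\phi(x)\le\phi_++\phi_-$;
- translation by $\beta$ maps the part of $V_k$ with index in $[-q,0]$ onto the part with index in $[0,q]$.

Run the $\phi$-chain from $x$ until its index is $q$ or $-q$, and let $\pi_\pm$ be the probabilities of these two outcomes. Give a path the weight $\prod r_s/(\bar r-\gamma)$, the product being over its steps. A path from $y$ to $y'$ has probability $\phi(y')/\phi(y)$ times its weight.

Let $w$ be the total weight of the paths in $V_k$ from index $0$ to index $q$ whose intermediate indices lie in $(0,q)$. By translation and reversal, the corresponding weight from $0$ to $-q$ is also $w$. The expected numbers of visits to the states of index $0$ are all comparable to one number $n$. Decomposing at the last visit to index $0$ gives
$$\pi_\pm\asymp n\,w\,\phi_\pm/\phi(x).$$
Since $\pi_++\pi_-=1$, it follows that $\pi_\pm\le C\phi_\pm/(\phi_++\phi_-)\le C\phi_\pm/\phi(x)$.

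Before the chain is stopped, $\varphi/\phi$ is harmonic on $V_0$ and zero on $V_k\setminus V_0$, so it is subharmonic. Hence
$$\frac{\varphi(x)}{\phi(x)}\le C\sum_\pm\pi_\pm\frac{\varphi(x\pm\beta)}{\phi_\pm},$$
and (3.2) follows. ∎

### 3.5 Proof of part 4

Suppose a nonzero absolutely continuous measure $\nu$ satisfies (3.1). Let $q$ be large and as in the hypothesis, and put $N=\lfloor qL\rfloor\ge2q$. Consider the walk on $\mathbb Z$ with steps $\pm q,\pm a_i$ and the same rates. By the gcd condition it is irreducible on $\{0,\dots,N\}$ and on $\{0,\dots,N-1\}$.

Let $\gamma_+,\gamma_-$ be its exit rates from these two sets, and let $e_+,e_-$ be the Perron vectors, with maximum $1$. Neighboring entries are comparable, so all entries are at least $C^{-q}$. By symmetry of the generator,
$$(\gamma_--\gamma_+)\sum_ie_+(i)e_-(i)\ge r_1\,e_+(N)\,e_-(N-q).$$
Thus $\gamma_--\gamma_+\ge C^{-q}$.

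Fix nonzero Lipschitz functions $\chi_+,\chi_-\ge0$ supported in $(0,\frac14)$ and $(\frac34,1)$ respectively, and put $F_\pm(x)=\sum_ie_\pm(i)\chi_\pm(qx-i)$. Since $qL-N\in[\frac14,\frac34]$, these functions vanish off $G$. On $G$ they are exact eigenfunctions for the steps $\pm1,\pm a_i/q$. They are $Cq$-Lipschitz, so
$$|\mathcal LF_\pm+\gamma_\pm F_\pm|\le Ce^{-q^2}\quad\text{on }G.$$
By the Riemann-Lebesgue lemma, $\int F_\pm\,d\nu\ge C^{-q}$ for large $q$. By (3.1), $\int(\mathcal LF_\pm+\gamma F_\pm)\,d\nu=0$. Hence $|\gamma-\gamma_\pm|\le C^qe^{-q^2}$, which contradicts the lower bound on $\gamma_--\gamma_+$. ∎

## 4 Proof of Theorem 2.4

From now on $L$ is large, and constants depend only on $\alpha$ and the rates. For $0\le\theta<\lambda$ put
$$w_\theta(x)\doteq\int_0^\infty e^{\theta t}P_x(\tau>t)\,dt,\qquad H\doteq-\mathcal L-\theta,$$
where $H$ acts on functions on $G$. The function $w_\theta$ is bounded and right continuous, depends continuously on $\theta$ in the supremum norm, and satisfies $Hw_\theta=1$. The last identity gives $\lambda\ge\theta+1/\sup w_\theta$. Hence $\sup w_\theta\to\infty$ as $\theta\uparrow\lambda$.

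Let $M\doteq[L/2,L/2+1)$, an interval that the walk cannot jump over. Put
$$m_\theta\doteq\inf_Mw_\theta,\qquad\phi=\phi_\theta\doteq Lw_\theta/m_\theta .$$
Call $\theta$ *flat* if $\sup_M\phi\le3L$. We will show that this bound improves itself to $\sup_M\phi\le2L$, and then conclude by continuity in $\theta$.

We use the ground state identity
$$\langle u\phi,H(u\phi)\rangle=\frac12\sum_sr_s\int\phi(x)\phi(x+s)\,(\Delta_su(x))^2dx+\int_Gu^2\phi\,H\phi .\tag{4.1}$$
It also holds with sums over $G_x$ in place of integrals. In particular $H\ge0$ on $L^2(G)$ and on each $\ell^2(G_x)$.

### 4.1 Technical lemmas

**Lemma 4.1.** We have $\lambda\le CL^{-2}$, and $\theta=0$ is flat. If $\theta$ is flat, then $\phi\asymp\rho$ on $G$, and $H\phi$ is a constant in $(0,C/L]$.

*Proof.* Let $\Theta(k)\doteq\sum_sr_s(1-\cos ks)$. The function $f=1_G\sin(\pi x/L)$ satisfies $-\mathcal Lf\le\Theta(\pi/L)f$ on $G$. Hence $\lambda\le\Theta(\pi/L)\le CL^{-2}$.

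With $\sigma^2=\sum_sr_ss^2$, optional stopping gives
$$x(L-x)\le\sigma^2w_0(x)\le(x+1)(L+1-x).$$
So $0$ is flat, and $m_\theta\ge m_0\ge cL^2$. This gives the bound on $H\phi=L/m_\theta$.

The function $w_\theta$ is superharmonic. Comparison with linear functions on the two components of $G\setminus M$ gives $\phi(x)\ge\min(x,L-x)$. Since also $\phi(x)\ge c\,\phi(x\pm1)$, we get $\phi\ge c\rho$.

For the upper bound, use the barrier $\omega(x)=\cos\big(\frac{3\pi}{2L}(x-x_0)\big)$, with $x_0=L/4$ for the left component and $x_0=3L/4$ for the right one. Within distance $1$ of the component,
$$\omega\ge\tfrac13,\qquad(-\mathcal L-\theta)\,\omega=\big(\Theta(\tfrac{3\pi}{2L})-\theta\big)\omega\ge cL^{-2}\qquad(0\le\theta\le\lambda).\tag{4.2}$$
So $-\mathcal L-\theta$ satisfies the maximum principle for bounded functions on each component. Comparison with $CL\omega$ gives $\phi\le CL$. It follows that $-\mathcal L\phi=\theta\phi+H\phi\le C/L$, and therefore $\phi\le Cw_0/L\le C\rho$. ∎

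In the next three lemmas $\theta$ is flat. For $0<\delta\le1$ put $f_\delta\doteq1_G\,\Delta_\delta\phi$. Let $B\doteq\{1,\alpha_1,\dots,\alpha_d,L\}$.

**Lemma 4.2.** For $x\in G$,
$$|Hf_\delta(x)|\le C\sum_{b\in B}1_{\{x<b\le x+\delta\}}.\tag{4.3}$$
Moreover,
$$\|f_\delta\|_2^2\le C\delta^{1/5}(1+L\delta).\tag{4.4}$$

*Proof.* Since $H\phi$ is constant on $G$, we have $Hf_\delta(x)=0$ unless $x\ge L-\delta$ or $x+s\in[-\delta,0)$ for some $s\in S$. At such points all the values of $\phi$ involved are at most $C$. This proves (4.3), and it also gives $\langle f_\delta,Hf_\delta\rangle\le C\delta$.

*Energy estimates.* Let $h=\log\phi$ on $G$, and extend it by $h(x)=h(x-1)$ on $[L,L+1)$. Put $v_\delta=\Delta_\delta h$ on $G$, so that $|v_\delta|\le C$. Define
$$\mathcal E(v)\doteq\sum_s\int_{G\cap(G-s)}\rho^2(\Delta_sv)^2 .$$
On $[0,L-\delta)$ we have $v_\delta=\log(1+f_\delta/\phi)$. Pairs of points that meet $[L-\delta,L)$ contribute at most $C\delta$ to $\mathcal E(v_\delta)$. So (4.1) with $u=f_\delta/\phi$ gives the first of the following bounds, and Lemma 4.1 gives the second:
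$$\mathcal E(v_\delta)\le C\delta,\qquad\mathcal E(h)\le C\langle\phi,-\mathcal L\phi\rangle\le CL.\tag{4.5}$$

*Passage to the circle.* Cover $G$ by the layers $J_a=[a,a+2)$, where $a\in\{0,1,\dots,\lfloor L\rfloor-2\}\cup\{L-2\}$. They have bounded overlap, and $\rho\asymp\rho(a)$ on $J_a$. Put
$$\chi_a(x)=(1-|x-a-1|)^+,\qquad\Pi_av(t)=\sum_{x\in t+\mathbb Z}\chi_a(x)v(x).$$
The value $\Pi_av(t)$ is a convex combination of the two values that $v$ takes on $J_a\cap(t+\mathbb Z)$. Also $x+\alpha_i\in J_a$ for $x\in[a,a+1)$. Consequently
$$\sum_a\rho(a)^2\Big(\|v-\Pi_av\|^2_{L^2(J_a)}+\sum_i\|\Delta_{\alpha_i}\Pi_av\|^2_{L^2(\mathbb T)}\Big)\le C\,\mathcal E(v).$$

Let $F_a=\Pi_ah$. Then $\Delta_\delta F_a=\Pi_av_\delta+e_a$, where
$$e_a(t)=\sum_{x\in t+\mathbb Z}\Delta_\delta\chi_a(x)\,h(x+\delta).$$
The coefficients in this sum add up to zero and are at most $\delta$ in size, and only points $x+\delta\in(a,a+3)$ contribute. So $\|e_a\|_{L^2(\mathbb T)}\le C\delta\|\Delta_1h\|_{L^2(J_a)}$. With (4.5) we obtain
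$$\sum_a\rho(a)^2\Big(\|v_\delta-\Delta_\delta F_a\|^2_{L^2(J_a)}+\sum_i\|\Delta_{\alpha_i}\Delta_\delta F_a\|^2_{L^2(\mathbb T)}\Big)\le C(\delta+L\delta^2).\tag{4.6}$$

*Small divisors.* Put $W_k=\sum_a\rho(a)^2|\hat F_a(k)|^2$. For $K\ge1$, apply (4.6) with $\delta=1/(4K)$. Parseval's identity and the second inequality in Assumption 2.3 give
$$\sum_{K\le|k|<2K}W_k\le CK^{4/5}\big(K^{-1}+LK^{-2}\big).$$
Summing over dyadic $K$, we find that for every $\delta\in(0,1]$,
$$\sum_a\rho(a)^2\|\Delta_\delta F_a\|_{L^2(\mathbb T)}^2\le C\sum_kW_k\min(1,k^2\delta^2)\le C\delta^{1/5}(1+L\delta).$$
By (4.6), the same bound holds for $\int_G\rho^2v_\delta^2$. Finally, $|f_\delta|\le C\rho|v_\delta|$ on $[0,L-\delta)$ and $|f_\delta|\le C$ on $[L-\delta,L)$. This proves (4.4). ∎

For $x\in G$ and $z\in\mathcal X$, let $p_t(x,z)\doteq e^{\theta t}P_x(X(t)=x+z,\ \tau>t)$. Then $e^{-tH}f(x)=\sum_zp_t(x,z)f(x+z)$.

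**Lemma 4.3.** For $t>0$ and $x,x+z\in G$,
$$p_t(x,z)\le C\rho(x)\rho(x+z)\,t^{-d/2},\qquad p_t(x,z)\le C\exp\big(-\|z\|/\sqrt{t\vee1}\big).$$

*Proof.* Nash's inequality on $\mathbb Z^d$ can be written as
$$\|u\|_{\ell^2}^2\le C\big(R^2\|\nabla u\|_{\ell^2}^2+R^{-d}\|u\|_{\ell^1}^2\big)\qquad\text{for all }R>0 .$$
The graph $G_x\cap J_a$ has two adjacent points in each column. The lower points are indexed by $\mathbb Z^d$, and nearest neighbors among them are joined within $J_a$ by paths of length at most $2$. So the same inequality holds on $G_x\cap J_a$, the case $R\le1$ being trivial.

Multiply this inequality by $\rho(a)^2$ and sum over $a$. Since $\rho\ge1$,
$$\sum_a\rho(a)^2\|u\|_{\ell^1(J_a)}^2\le\Big(\sum_a\rho(a)^2\|u\|_{\ell^1(J_a)}\Big)^2 .$$
We obtain Nash's inequality on $G_x$ for the measure $\phi^2$ and the conductances $r_s\phi(y)\phi(y+s)$, with a constant independent of $L$.

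By [4, Theorem 2.1], a reversible chain that satisfies this inequality has transition density at most $Ct^{-d/2}$ with respect to its reversing measure. The semigroup $\phi^{-1}e^{-tH}\phi$ is that of this chain killed at rate $H\phi/\phi\ge0$. Its density is $p_t(x,z)/(\phi(x)\phi(x+z))$, which gives the first bound.

For the second, let $n(y)$ be plus or minus one of the integer coordinates of $y-x$, and let $0\le\xi\le1$. On $\ell^2(G_x)$, the symmetric part of $e^{-\xi n}He^{\xi n}$ differs from $H\ge0$ by an operator of norm at most $C\xi^2$. Hence $p_t(x,z)\le\exp(C\xi^2t-\xi\|z\|)$. Take $\xi=(t\vee1)^{-1/2}$. ∎

We now turn the $L^2$ estimate into a pointwise one. Let $\bar\phi_\delta(x)$ denote the average of $\phi$ over $[x,x+\delta)$.

**Lemma 4.4.** For $x\in M$ and $\delta\in\{2^{-j}:j\ge1\}$ there are numbers $\epsilon_\delta(x)$, independent of the flat parameter $\theta$, such that
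$$|\bar\phi_{2\delta}(x)-\bar\phi_\delta(x)|\le\epsilon_\delta(x),\qquad\sum_\delta\epsilon_\delta(x)\le CL^{19/20}.$$

*Proof.* Let $I=[x,x+\delta)$. The difference equals $(2\delta)^{-1}\langle1_I,f_\delta\rangle$. If $\delta\ge1/L$, then (4.4) and the Cauchy-Schwarz inequality bound it by $CL^{1/2}\delta^{1/10}$. These bounds sum to at most $CL^{1/2}$.

Now let $\delta<1/L$, so that $\|f_\delta\|_2\le C\delta^{1/10}$. Put
$$T=\delta^{-9/(5d)},\qquad R_\delta=c\,\delta^{-10/(11d)}.$$
By the first inequality in Assumption 2.3, we can choose $c$ so that an interval of length $2\delta$ contains at most one $z\in\mathcal X$ with $\|z\|\le R_\delta$. The ratio $R_\delta/\sqrt T$ grows like a positive power of $1/\delta$, so Lemma 4.3 gives
$$\sum_{\|z\|>R_\delta}p_t(y,z)\le C\delta^2\qquad(y\in G,\ t\le2T).\tag{4.7}$$
We use the decomposition
$$f_\delta=e^{-TH}f_\delta+\int_0^Te^{-tH}Hf_\delta\,dt .$$

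*The first term.* If $y$ and $y+z$ both lie in $I$, then $z=0$ or $\|z\|>R_\delta$. Therefore
$$\|e^{-TH}1_I\|_2^2=\langle1_I,e^{-2TH}1_I\rangle\le C\delta\,(L^2T^{-d/2}+\delta^2)\le CL^2\delta^{19/10}.$$
It follows that $\delta^{-1}|\langle1_I,e^{-TH}f_\delta\rangle|\le CL\delta^{1/20}$. The sum over dyadic $\delta<1/L$ is at most $CL^{19/20}$.

*The second term.* By (4.3) we must bound
$$\sum_{b\in B}\sum_z\frac1\delta\int_I1_{\{y+z<b\le y+z+\delta\}}\int_0^Tp_t(y,z)\,dt\,dy.\tag{4.8}$$
By (4.7), the terms with $\|z\|>R_\delta$ contribute at most $CT\delta^2\le C\delta$.

Fix $b$ and put $\eta(z)=b-x-z$. The set of $y\in I$ on which the indicator equals $1$ is empty unless $0<\eta(z)<2\delta$, and then its measure is at most $\eta(z)$. For such $y$ we have $\rho(y+z)\le C$, and $\|z\|\ge cL$ because $x\in M$. Splitting the time integral at $t=\|z\|$ and using $d\ge3$, Lemma 4.3 gives
$$\int_0^\infty p_t(y,z)\,dt\le CL\|z\|^{-1/2}.$$
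Let $\Xi_\delta=\{z:\|z\|\le R_\delta,\ 0<\eta(z)<2\delta\}$, a set with at most one element. The remaining contribution of $b$ to (4.8) is at most
$$CL\sum_{z\in\Xi_\delta}\frac{\eta(z)}{\delta}\,\|z\|^{-1/2}.$$
For fixed $z$, the sum of $\eta(z)/\delta$ over dyadic $\delta>\eta(z)/2$ is at most $4$. So the sum of the last display over $\delta<1/L$ is at most $CL\sum_{z\in\Xi}\|z\|^{-1/2}$, where $\Xi=\bigcup_\delta\Xi_\delta$.

We claim that $\Xi$ has at most $C\log(2N)$ elements with $\|z\|\le N$. There are at most $C\log(2N)$ scales $\delta$ with $R_\delta\le N$, and each contributes at most one element. An element with $\|z\|\le N$ that occurs at a scale with $R_\delta>N$ also occurs at the largest such scale, so there is at most one of these. This proves the claim.

All elements of $\Xi$ have $\|z\|\ge cL$, so $\sum_\Xi\|z\|^{-1/2}\le CL^{-1/2}\log L$. Thus the second term contributes at most $CL^{1/2}\log L$ in total. None of the bounds depends on $\theta$. ∎

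### 4.2 Construction of the cost potential

Let $\theta$ be flat. By right continuity $\bar\phi_\delta(x)\to\phi(x)$ as $\delta\to0$, so Lemma 4.4 gives $|\phi-\bar\phi_1|\le CL^{19/20}$ on $M$. For $x<x'$ in $M$, (4.4) gives
$$|\bar\phi_1(x')-\bar\phi_1(x)|\le\|f_{x'-x}\|_2\le CL^{1/2}.$$
Since $\inf_M\phi=L$, we get $\sup_M\phi\le L+CL^{19/20}\le2L$ for $L\ge L_0$.

Thus the continuous function $\theta\mapsto\sup_M\phi_\theta$ starts at or below $3L$ and takes no value in $(2L,3L]$. So every $\theta<\lambda$ is flat. By Lemma 4.1, $\phi_\theta\asymp\rho$ uniformly in $\theta$. In particular $m_\theta\ge c\sup w_\theta\to\infty$, and so $H\phi_\theta\to0$ as $\theta\uparrow\lambda$.

Choose $\theta_n\uparrow\lambda$ such that $\phi_{\theta_n}$ converges weakly in $L^2(G)$. Then all averages over intervals converge. Because the bounds in Lemma 4.4 are summable and independent of $\theta$, the sequence $\phi_{\theta_n}(x)$ converges for every $x\in M$.

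The function $g=\limsup\phi_{\theta_n}-\liminf\phi_{\theta_n}$ is bounded and nonnegative, vanishes on $M$, and satisfies $(-\mathcal L-\lambda)g\le0$ on $G$. By (4.2) it vanishes identically. So $\phi_{\theta_n}$ converges at every point to a Borel solution of (2.2) with $\gamma=\lambda$, and this solution is comparable to $\rho$. Let $\varphi$ be its multiple with integral one. Then $L^2\varphi\asymp\rho$, and $\varphi\,dx$ is a QSD by (3.1).

### 4.3 Uniqueness and optimality

We use the following Liouville theorem. If a connected graph of bounded degree is roughly isometric to $\mathbb Z^d$, and its conductances are bounded away from $0$ and $\infty$, then its nonnegative harmonic functions are constant. Indeed, volume doubling and the Poincaré inequality pass from $\mathbb Z^d$ to such a graph [7], and together they imply the Harnack inequality [8]. For fixed $L$ this applies to the $\varphi$-chain on each $G_x$.

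*Part 1.* It remains to prove uniqueness. Let $\nu$ be a QSD. Integrating $\varphi$ against (3.1) shows that $\gamma=\lambda$. By Lemma 3.1(a), for each $z\in\mathcal X$ the measure $A\mapsto\nu(A+z)$ on $G$ has a density $D_z$ with respect to $\nu$. By (3.1), for $\nu$-almost every $x$ the function $x+z\mapsto D_z(x)$ solves (2.2) on $G_x$ and equals $1$ at $x$.

The Liouville theorem gives $D_z(x)=\varphi(x+z)/\varphi(x)$. So the measure $\varphi^{-1}\nu$ is invariant under those translations by $\mathcal X$ that stay in $G$. Its restriction to $[0,1)$ is invariant under rotation by $\alpha_1$. Hence $\varphi^{-1}\nu$ is a multiple of Lebesgue measure, and $\nu=\varphi\,dx$.

*Part 2.* If $(\Psi,\gamma)$ is a bounded solution on $G_x$, then
$$E_x\big[e^{-\Psi(X(t))};\ \tau>t\big]=e^{-\gamma t}e^{-\Psi(x)}.$$
So $e^{\gamma t}P_x(\tau>t)$ is bounded away from $0$ and $\infty$, by constants that depend only on the oscillation of $\Psi$. Applying this also to $(-\log\varphi,\lambda)$ gives $\gamma=\lambda$. The Liouville theorem then shows that $e^{-\Psi}/\varphi$ is constant on $G_x$.

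*Part 3.* The bounds were just proved. By (4.1) with $\varphi$ and $\lambda$ in place of $\phi$ and $\theta$, the operator $-\mathcal L-\lambda$ is nonnegative on $L^2(G)$. If $u\varphi$ is in its kernel, then $u$ is invariant under the steps, and so is constant almost everywhere. The spectral theorem gives convergence to $\langle1,\varphi\rangle\varphi/\|\varphi\|_2^2=\psi$.

*Part 4.* Put $\Psi=-\log\psi$, and take an admissible control with finite expected cost on $[0,T]$. Since $u\le C(1+\ell(u))$ and $\Psi$ is bounded on $G$, Dynkin's formula applies. Together with (2.1) it gives
$$E_y\int_0^T\sum_sr_s\,\ell(u_s(t))\,dt\ \ge\ \lambda T+\Psi(y)-E_y\Psi(Y(T)).$$
Equality holds for the stated feedback, which is bounded and admissible. Divide by $T$ and let $T\to\infty$.

*Part 5.* The controlled process has generator $f\mapsto\psi^{-1}(\mathcal L+\lambda)(\psi f)$. So a probability measure $\mu$ is invariant if and only if the finite measure $\psi^{-1}\mu$ satisfies (3.1) with $\gamma=\lambda$. By part 1 this means $\mu=\varphi\psi\,dx$. ∎

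## References

[1] S. Armstrong, A. Gloria and T. Kuusi, Bounded correctors in almost periodic homogenization, *Arch. Ration. Mech. Anal.* 222 (2016).

[2] J. Bertoin, Exponential decay and ergodicity of completely asymmetric Lévy processes in a finite interval, *Ann. Appl. Probab.* 7 (1997), 156–169.

[3] A. Budhiraja, P. Dupuis, P. Nyquist and G.-J. Wu, Quasistationary distributions and ergodic control problems, *Stochastic Process. Appl.* 145 (2022).

[4] E. Carlen, S. Kusuoka and D. Stroock, Upper bounds for symmetric Markov transition functions, *Ann. Inst. H. Poincaré Probab. Statist.* 23 (1987).

[5] N. Champagnat and D. Villemonais, General criteria for the study of quasi-stationarity, *Electron. J. Probab.* 28 (2023).

[6] J.-P. Conze and Y. Guivarc'h, Marches en milieu aléatoire et mesures quasi-invariantes pour un système dynamique, *Colloq. Math.* 84/85 (2000).

[7] T. Coulhon and L. Saloff-Coste, Variétés riemanniennes isométriques à l'infini, *Rev. Mat. Iberoamericana* 11 (1995).

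[8] T. Delmotte, Parabolic Harnack inequality and estimates of Markov chains on graphs, *Rev. Mat. Iberoamericana* 15 (1999).

[9] L. C. Evans and D. Gomes, Effective Hamiltonians and averaging for Hamiltonian dynamics I, *Arch. Ration. Mech. Anal.* 157 (2001).

[10] A. Ya. Gordon, The point spectrum of the one-dimensional Schrödinger operator, *Uspekhi Mat. Nauk* 31 (1976).

[11] P. Kalugin and A. Katz, Electrons in deterministic quasicrystalline potentials and hidden conserved quantities, arXiv:1403.0782.

[12] M. Kohmoto, B. Sutherland and C. Tang, Critical wave functions and a Cantor-set spectrum of a one-dimensional quasicrystal model, *Phys. Rev. B* 35 (1987).

[13] M. Kolb and M. Savov, Exponential ergodicity of killed Lévy processes in a finite interval, *Electron. Commun. Probab.* 19 (2014).

[14] S. M. Kozlov, Ground states of quasiperiodic operators, *Dokl. Akad. Nauk SSSR* 271 (1983).

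[15] N. Macé, A. Jagannathan, P. Kalugin, R. Mosseri and F. Piéchon, Critical eigenstates and their properties in one and two dimensional quasicrystals, arXiv:1706.06796.

[16] L. Rossi, On the criticality and the principal eigenvalue of almost periodic elliptic operators, *C. R. Math.* 364 (2026), 321–331.

[17] W. M. Schmidt, Simultaneous approximation to algebraic numbers by rationals, *Acta Math.* 125 (1970).

[18] Ya. G. Sinai, Simple random walks on tori, *J. Statist. Phys.* 94 (1999).
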